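# The Price of an Unknown Time Horizon at Fast Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much regret is lost in online convex optimization when the horizon is unknown. Let $V(T)$ be the minimax regret for a known horizon $T$. General techniques for removing the horizon lose a constant factor. We show that this factor tends to one as the growth of $V$ slows, and we determine exactly how fast. If $V(T)\le T^\alpha$, then a single algorithm has regret at most $\big(1+(2e+o(1))\,\alpha\ln\frac1\alpha\big)T^\alpha$ at every time $T$, where $o(1)$ refers to $\alpha\to0$. The constant $2e$ is optimal. If $V$ has the order of a slowly varying function, then regret $(1+o(1))V(T)$ is possible without knowing $T$. If $V(T)\le c\ln(eT)$, the price is an additive $(2+o(1))c\ln\ln T$, and the constant $2$ is optimal among bounds that hold uniformly over games. No assumption is made on the dimension, or on the curvature or range of the losses.

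## 1. Introduction

We study online convex optimization when the adversary may stop the game at any time. Our aim is to find out how close the learner can stay to the minimax regret $V(T)$ of the game whose horizon $T$ is announced in advance.

Luo & Schapire (2014) posed this question and gave two answers. With two experts, an unknown horizon costs a factor of at least $\sqrt2$. In a general convex game with $V(T)\le c\sqrt T$, averaging the fixed horizon minimax algorithms over a pretended prior on $T$ gives regret about $3c\sqrt T$.

For arbitrary rates, restarting whenever the regret budget doubles loses a factor $4$. Averaging over restart schedules improves this to $e$. These are the constants of online bidding (Chrobak et al., 2008), and they suggest that a constant factor is the cost of generality.

We show that this is false for fast rates. Let $\kappa(\alpha)$ be the best constant such that every game with $V(T)\le T^\alpha$ admits regret $\kappa(\alpha)T^\alpha$ at all times. Our main result is
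$$\kappa(\alpha)=1+(2e+o(1))\,\alpha\ln\frac1\alpha\qquad(\alpha\to0).$$
The upper bound also shows that the horizon is asymptotically worthless in every game whose regret has the order of a power of $\ln T$, or of any other slowly varying function. For logarithmic regret we find the sharp additive price.

The algorithm rests on a property of the fixed horizon game: slow growth of $V$ forces the losses to be nearly mixable, at a temperature that can be read off from $V$. The learner can therefore hedge cheaply among algorithms tuned for different horizons. The lower bound is a game in which all of this hedging is necessary.

Section 2 defines the setting, and Section 3 states the mixability theorem. Section 4 gives the lower bounds, Section 5 the algorithm, and Section 6 the consequences for slower rates. The longer proofs are in the appendices.

**Related work.** Sharp results on unknown horizons have concerned particular games. Harvey et al. (2020) solved the case of two experts. Cai et al. showed that the price tends to one as the number of experts grows (see the account in Calder & Drenska, 2026). Watanabe & Roos (2015) studied horizon dependence under logarithmic loss. Besides the method of Luo and Schapire, the general tools are the doubling trick (Cesa-Bianchi et al., 1997) and time-varying learning rates (Auer et al., 2002).

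When a loss is known to be mixable, combining algorithms for a grid of horizons is a standard use of the aggregating algorithm (Vovk, 1998). Starting and retiring experts is also standard (Hazan & Seshadhri, 2007). We claim no novelty for these devices. Our contribution is to obtain the optimal temperature from $V$ alone, and to prove that the resulting price is unavoidable.

Mixability was related to the curvature of the Bayes risk by van Erven et al. (2012) and Mhammedi & Williamson (2018). Its approximate form appears in van Erven et al. (2015). Abernethy et al. (2009) related the same curvature to minimax regret. Our proofs also use Le Cam's two-point method and the counting argument of Shtarkov (1987).

## 2. Convex Games

A *game* consists of a compact convex set $S$ in a Hausdorff topological vector space and a set $\mathcal F$ of continuous convex functions on $S$, both nonempty. On round $t$ the learner picks $x_t\in S$, and the adversary then picks $f_t\in\mathcal F$. For a deterministic algorithm, write
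$$\mathrm{Reg}_T=\sup_{f_{1:T}}\Big(\sum_{t=1}^Tf_t(x_t)-\min_{x\in S}\sum_{t=1}^Tf_t(x)\Big).$$
The *value* $V(T)$ is the least $\mathrm{Reg}_T$ of any algorithm. We assume it is finite. By compactness it is attained, by the *minimax algorithm for horizon $T$*.

The regret on a sequence is at most the sum of the regrets on its two parts, wherever it is cut. We also need the following fact.

**Lemma 1.** *For every algorithm, $\mathrm{Reg}_T$ is nondecreasing in $T$. Hence so is $V(T)$.*

*Proof.* Let $x^*$ be the best point for $f_{1:T}$. Since $\sum_{t\le T}(f_t(x_{T+1})-f_t(x^*))\ge0$, some term is nonnegative. Repeating that function on round $T+1$ does not decrease the regret. ∎

Formally, $\kappa(\alpha)$ is the infimum of all $\kappa$ with the following property: every game with $V(T)\le T^\alpha$ for all $T$ has an algorithm with $\mathrm{Reg}_T\le\kappa T^\alpha$ for all $T$. Throughout, $C$ denotes an absolute constant that may change from line to line.

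## 3. Mixability from the Fixed Horizon Value

We begin with a result that involves only known horizons.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the following holds in every game. Let $1\le t<T$ be integers, and let $A>0$ satisfy*
$$A\ge\frac{(2+\varepsilon)V(T)}{\ln(T/t)}.$$
*For any $y_1,\dots,y_m\in S$ and any distribution $\pi$ on $\{1,\dots,m\}$, there is $x\in S$ such that, for all $f\in\mathcal F$,*
$$f(x)\le-A\ln\sum_i\pi_ie^{-f(y_i)/A}+C_\varepsilon\lceil\log_2m\rceil\frac{V(T)}t.\tag{1}$$

We call $A$ the *temperature*. Roughly speaking, if (1) fails, then the adversary can hide a real parameter that costs about $\frac A2\ln(T/t)$ to learn. It matters here that the comparator ranges over the learner's whole set $S$.

**Corollary 1.** *If $c>0$ and $\liminf V(T)/\ln T\le c$, then (1) holds with $A=2c$ and no error term, even for countably many points. If $V$ is bounded, then $V\equiv0$.*

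*Proof.* Take $t=\lceil\ln^2T\rceil$ along a sequence attaining the lower limit. Then (1) is solvable for every $A>2c$ and every positive error. The solution sets are compact, and they shrink as $A$ and the error decrease, so they have a common point. For countably many points, truncate the sum and intersect again.

If $V$ is bounded, every $A>0$ is allowed. Let $y_i$ minimize $f_i$ and let $\pi$ be uniform. We obtain $f_i(x)\le\min f_i+A\ln m$ for $i\le m$. Letting $A\to0$ and using compactness, we find a common minimizer of $\mathcal F$. ∎

## 4. Lower Bounds for an Adversarial Horizon

### 4.1 Results

The first result shows what the adversary gains at polynomial rates.

**Theorem 2.** *For every small $\alpha>0$ there is a game with $V(T)\le T^\alpha$ for all $T$ in which every algorithm has*
$$\mathrm{Reg}_T\ge\Big(1+(2e-o(1))\,\alpha\ln\frac1\alpha\Big)T^\alpha$$
*for infinitely many $T$. Here $o(1)$ depends only on $\alpha$ and vanishes as $\alpha\to0$.*

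The second concerns logarithmic regret.

**Theorem 3.** *For every $\varepsilon>0$ and $n$ there is a game with $V(T)\le\ln(eT)$ for all $T$ in which every algorithm has $\mathrm{Reg}_T\ge V(T)+(2-\varepsilon)\ln\ln T$ for some $T\ge n$.*

### 4.2 The Hard Game

Both theorems use one construction. Its parameters are reals $0<B\le A$ and $\Lambda\ge1$, integers $K\ge3$ and $M\ge4\Lambda$, and integers $1\le N_j\le2^j$ for $K<j\le2K$. Put
$$\sigma=M^{-4},\qquad\rho=\Lambda M^{-8},\qquad s_j=64^j.$$
Let $U$ be the union of the $K$ *clusters*
$$U_j=\{j4^{-K}+i8^{-j}:0\le i<N_j\}.$$
Then $U\subset[0,2^{-K})$, and different clusters are more than $8^{-K}$ apart.

The learner picks $(x,z)\in[0,1]\times[0,1]^U$. The adversary has two kinds of move.

* A *probe* $y\in\{-1,1\}$ has loss $-A\ln(1+y\sigma x)$.
* A *pin* $(u,b)\in U\times\{0,1\}$ has loss
$$\frac AM\Big(|x-u|+\frac{(x-u)^2}2\Big)-B\sum_{u'\in U}\ln(1+r_{u'}z_{u'}),$$
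where $r_{u'}=\rho$ if $u'=u$ and $b=1$, and $r_{u'}=-\frac12$ otherwise.

The probes ask the learner to predict a coin under logarithmic loss. If the comparator's $x$ were confined to $U$, different clusters would be hardest at different horizons. A learner ignorant of the horizon would then pay $A\ln K$ to hedge among them.

The pins produce this confinement inside a convex game. They offer the adversary extra regret through $z$, but only if nearly all of them name the same $u$. In that case the best $x$ is $u$.

For a horizon $T$, write $s=T/M^8$ and $E(T)=\frac{2A}M\ln(eT)$. Partition $[0,1]$ into $\lceil\sqrt s\rceil$ equal cells, and let $N(s)$ be the number of cells that meet $U$.

**Lemma 2.** *The value of this game satisfies:*

(a) *$V(T)\le3A\sqrt{\Lambda s}+E(T)$ if $s\le1/\Lambda$;*

(b) *$V(T)\le\max\big\{\frac A2\ln(1+s),\ A\ln N(s)+\frac B2\ln(1+\Lambda s)\big\}+CA$ if $s\le M^2$;*

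(c) *$V(T)\le\frac A2\ln(1+s)+\frac B2\ln(1+\Lambda s)+B\ln|U|+E(T)+CA$ for all $T$.*

**Lemma 3.** *Let $T_j=128s_jM^8$. For every algorithm there is $j\in(K,2K]$ with*
$$\mathrm{Reg}_{T_j}\ge A\ln K+A\ln N_j+\frac B2\ln(\Lambda s_j)-CA.$$

## 5. An Optimal Adaptive Algorithm

Like the method of Luo and Schapire, our algorithm combines minimax algorithms for horizons that have not yet passed. It weights them by their performance, and it combines their predictions through (1).

**Theorem 4.** *Fix $D\ge1$. Let $v\ge V$ be positive, nondecreasing and unbounded. Suppose that $V(T')\le Dv(T)$ whenever $T'\le e^{1/\alpha}T$. If $\alpha$ is small enough in terms of $D$, there is an algorithm such that, for all $T$,*
$$\mathrm{Reg}_T\le\Big(1+(2D+o(1))\,\alpha\ln\frac1\alpha\Big)v(T).$$
*The term $o(1)$ depends only on $\alpha$ and $D$, and it vanishes as $\alpha\to0$.*

*Proof.* Fix $\varepsilon>0$, and let $\alpha$ be small in terms of $\varepsilon$ and $D$. Put
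$$m=\Big\lceil\frac1\alpha\ln\frac1\alpha\Big\rceil,\qquad b_k=v(1)e^{\alpha k},\qquad A_k=(2+2\varepsilon)D\alpha b_k.$$
For $k\ge0$ let $\tau_k$ be the largest $T$ with $v(T)\le b_k$, and let $\tau_k=0$ for $k<0$. *Epoch* $k$ consists of the rounds in $(\tau_{k-1},\tau_k]$, and it may be empty.

*Expert* $i\ge0$ is the minimax algorithm for horizon $\tau_i$, started on round $\tau_{i-m}+1$. During epoch $k$ we use the $m$ experts $k,\dots,k+m-1$.

Apply Theorem 1 with $T=\lfloor e^{1/\alpha}\rfloor\tau_k$ and $t=\lceil\alpha^{-3}\rceil\tau_k$. Here $V(T)\le Db_k$ and $\ln(T/t)=(1-o(1))/\alpha$. So (1) holds for $m$ points at temperature $A_k$, with error at most $\delta_k=\alpha^2b_k/\tau_k$.

Each expert has a score $R_i$, which starts at zero. On a round $t$ of epoch $k$, with expert predictions $y_i$, the learner plays the point $x_t$ given by (1) for $\pi_i\propto e^{R_i/A_k}$. It then adds $f_t(x_t)-f_t(y_i)-\delta_k$ to $R_i$.

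Consider the potential
$$Z=\frac1m\sum_{i=k}^{k+m-1}e^{R_i/A_k}.$$
It starts at $1$, and by (1) it does not increase within an epoch. Between epochs, raising the temperature leaves it at most $Z^{e^{-\alpha}}$, by Jensen's inequality. Replacing the oldest expert then adds at most $1/m$. Since $2^{e^{-\alpha}}+1/m\le2$ for small $\alpha$, we always have $Z\le2$. Thus $R_k\le A_k\ln(2m)$ throughout epoch $k$.

Let $T$ lie in epoch $k$. The errors up to time $T$ total at most $\alpha^2\sum_{i\le k}b_i\le2\alpha b_k$. By Lemma 1, the regret of expert $k$ since its start is at most $b_k$. Hence, with $\mathrm{Reg}_0=0$,
$$\mathrm{Reg}_T\le\mathrm{Reg}_{\tau_{k-m}}+b_k+A_k\ln(2m)+2\alpha b_k.$$
Assume inductively that the regret in each earlier epoch $i$ is at most $2b_i$. The first term is then at most $2b_{k-m}\le2\alpha b_k$, so
$$\mathrm{Reg}_T\le\big(1+4\alpha+(2+2\varepsilon)D\alpha\ln(2m)\big)b_k\le2b_k.$$
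This closes the induction. Finally, $b_k\le e^\alpha v(T)$ and $\ln(2m)=(1+o(1))\ln\frac1\alpha$, and $\varepsilon$ was arbitrary. ∎

Taking $v(T)=T^\alpha$ and $D=e$, and combining with Theorem 2, gives the main result.

**Theorem 5.** *As $\alpha\to0$, we have $\kappa(\alpha)=1+(2e+o(1))\,\alpha\ln\frac1\alpha$.*

Each factor has a simple origin. The $2$ comes from Theorem 1. The factor $e\alpha$ is the minimum of $k^\alpha/\ln k$ over $k>1$. The logarithm is the cost of choosing among about $1/\alpha$ horizons.

## 6. Applications and Limitations

### 6.1 Slowly Varying Regret

Recall that $L$ is *slowly varying* if $L(kT)/L(T)\to1$ for each fixed $k$. Examples are $\ln^\beta T$ and $\exp\sqrt{\ln T}$. The next result covers every game whose value has the order of such a function.

**Theorem 6.** *If $V\not\equiv0$ and $\sup_k\limsup_{T\to\infty}V(kT)/V(T)<\infty$, then there is an algorithm with $\mathrm{Reg}_T/V(T)\to1$.*

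In these games the scaled regret of Luo and Schapire tends to one, in contrast with their lower bound for two experts.

### 6.2 Logarithmic Regret

For logarithmic regret we can match Theorem 3.

**Theorem 7.** *If $V(T)\le c\ln(eT)$ for all $T$, then there is an algorithm such that, for all $T\ge16$,*
$$\mathrm{Reg}_T\le V(T)+2c\ln\ln T+4c\ln\ln\ln T+Cc.$$

*Proof.* By Corollary 1 we may assume that $V$ is unbounded. For $k\ge1$, let expert $k$ be the minimax algorithm for the largest horizon whose value is at most $ck$. After that horizon it plays arbitrarily. Give it prior weight $\pi_k\propto1/(k\ln^2(k+1))$.

On each round, apply Corollary 1 with weights proportional to $\pi_ke^{-L_k/(2c)}$, where $L_k$ is the expert's cumulative loss. The inequalities telescope, so the learner's loss is at most $L_k+2c\ln(1/\pi_k)$ for every $k$. Take $k=\max\{1,\lceil V(T)/c\rceil\}\le2+\ln T$ and use Lemma 1. ∎

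### 6.3 Limitations

Theorem 5 is asymptotic in $\alpha$ and does not determine $\kappa(1/2)$. The game in Theorem 3 depends on $n$, so it shows that Theorem 7 is optimal as a bound uniform over games. Our algorithms call the minimax algorithms and solve the convex feasibility problem (1), and neither step need be efficient.

## A. Proof of Theorem 1

For a finitely supported distribution $p$ on $\mathcal F$, let $H(p)=\min_{x\in S}\sum_fp(f)f(x)$, and let $\mathrm{Ent}(p)$ be its Shannon entropy. Put $\Psi=H-A\,\mathrm{Ent}$. Given $p_0$ and $p_1$, write $p_\theta=(1-\theta)p_0+\theta p_1$. The main task is to prove
$$\Psi(p_w)\le(1-w)\Psi(p_0)+w\Psi(p_1)+\delta,\qquad\delta=C_\varepsilon V(T)/t.\tag{2}$$
We may assume that $p_0\ne p_1$ and $0<w<1$.

**Step 1: curvature.** The function $\phi(\theta)=H(p_\theta)$ is concave and Lipschitz. Let $\mu=-\phi''$, a finite measure on $(0,1)$. Up to an affine function, $\phi(\theta)=-\int(\theta-u)^+\mu(du)$. So for any random $\theta\in[0,1]$,
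$$\phi(\mathbb E\theta)-\mathbb E\phi(\theta)=\int\min\{\mathbb E(\theta-u)^+,\mathbb E(u-\theta)^+\}\,\mu(du).\tag{3}$$
Define
$$G(u)=\min\{w(1-u),(1-w)u\},\qquad d(u)=\min\{u,1-u\},$$
$$I(u)=\sum_f\frac{(p_1(f)-p_0(f))^2}{p_u(f)},\qquad J=\int_0^1G(u)I(u)\,du.$$
The second derivative of $\mathrm{Ent}(p_u)$ is $-I(u)$. Hence $J=\mathrm{Ent}(p_w)-(1-w)\mathrm{Ent}(p_0)-w\,\mathrm{Ent}(p_1)$, and (2) is equivalent to
$$\int G\,d\mu\le AJ+\delta.\tag{4}$$

**Step 2: a random adversary.** Draw $\theta$ from a prior $\nu$, and then draw the losses independently from $p_\theta$. Given $f_{1:n}$, the learner's expected loss on the next round is at least $\phi(\mathbb E[\theta\mid f_{1:n}])$. The best point has expected total loss at most $T\,\mathbb E\phi(\theta)$. Applying (3) to each posterior gives
$$V(T)\ge\sum_{n=0}^{T-1}\int\beta_n(u)\,\mu(du),\tag{5}$$
where
$$\beta_n(u)=\sum_{f_{1:n}}\min\Big\{\int(\theta-u)^+p_\theta^n(f_{1:n})\,\nu(d\theta),\ \int(u-\theta)^+p_\theta^n(f_{1:n})\,\nu(d\theta)\Big\}.$$

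For $0\le h\le d(u)$, let $\omega_n(u,h)=\sum\min\{p_{u-h}^n,p_{u+h}^n\}$, and put $Y=h(p_1-p_0)/p_u$. Then
$$p_{u\pm h}=(1\pm Y)p_u,\qquad|Y|\le\frac h{d(u)},\qquad\mathbb E_{p_u}Y=0,\qquad\mathbb E_{p_u}Y^2=h^2I(u).\tag{6}$$

**Step 3: the main part.** Take the prior with density $\nu(u)=G(u)I(u)/J$. We have $G(u\pm h)\ge(1-h/d(u))G(u)$, and (6) gives $I(u\pm h)\ge I(u)/(1+h/d(u))$. Pair $u-h$ with $u+h$, and substitute $h=\zeta/\sqrt{nI(u)}$. With $\gamma=nI(u)d(u)^2$, this yields
$$\frac{nI(u)\beta_n(u)}{\nu(u)}\ge\int_0^{\sqrt\gamma}\zeta\,\frac{1-\zeta/\sqrt\gamma}{1+\zeta/\sqrt\gamma}\;\omega_n\Big(u,\frac\zeta{\sqrt{nI(u)}}\Big)\,d\zeta.\tag{7}$$

Consider any sequence of choices of $(p_0,p_1,w,u,n)$ along which $\gamma\to\infty$, and fix $\zeta>0$. By (6), $n\ge\gamma$ and $|Y|\le\zeta/\sqrt\gamma\to0$.

The log likelihood ratio of $p^n_{u+h}$ to $p^n_{u-h}$ is a sum of $n$ independent copies of $\ln\frac{1+Y}{1-Y}=2Y+O(|Y|^3)$. Under $p^n_{u\pm h}$, its mean tends to $\pm2\zeta^2$ and its variance to $4\zeta^2$. The summands tend to zero uniformly, so Lindeberg's central limit theorem applies.

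The overlap $\omega_n$ is the sum of the two error probabilities of the likelihood ratio test. It therefore tends to $2\Phi(-\zeta)$, where $\Phi$ is the standard normal distribution function. By Fatou's lemma, the lower limit of (7) is at least $\int_0^\infty2\zeta\Phi(-\zeta)\,d\zeta=\frac12$.

The sequence was arbitrary. So there is $\Gamma\ge1$, depending only on $\varepsilon$, such that
$$\beta_n(u)\ge\frac{G(u)}{(2+\varepsilon)nJ}\qquad\text{whenever }nI(u)d(u)^2\ge\Gamma.$$
Let $W=\{u:I(u)d(u)^2\ge\Gamma/t\}$. Summing over $t\le n<T$ in (5) gives
$$\int_WG\,d\mu\le\frac{(2+\varepsilon)V(T)}{\ln(T/t)}J\le AJ.$$

**Step 4: the remainder.** Let $a\in(0,\frac12]\setminus W$, and now take $\nu$ uniform on $\{0,2a\}$. For $u\le a$ we have $\beta_n(u)\ge\frac u2\,\omega_n(a,a)$. By the Cauchy–Schwarz inequality and (6),
$$\omega_n(a,a)\ge\tfrac12\big(\mathbb E_{p_a}\sqrt{1-Y^2}\big)^{2n}\ge\tfrac12\big(1-a^2I(a)\big)^{2n}\ge\tfrac14$$
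for $0\le n\le t/(4\Gamma)$. So (5) gives $\int_{(0,a]}u\,\mu(du)\le32\Gamma V(T)/t$.

Take the supremum over $a$, and argue symmetrically on $[\frac12,1)$. Since $G\le d$, the complement of $W$ contributes at most $64\Gamma V(T)/t$ to (4). This proves (2) with $C_\varepsilon=64\Gamma$.

**Step 5: duality.** By repeated halving, (2) extends to mixtures of $m$ distributions, with error $\delta'=\lceil\log_2m\rceil\delta$. Put $c_f=-A\ln\sum_i\pi_ie^{-f(y_i)/A}$. Given $p$, define the joint distribution
$$P(f,i)=p(f)\,\pi_i\,e^{(c_f-f(y_i))/A}.$$
Then $c_f=f(y_i)+A\ln(P(i\mid f)/\pi_i)$. The expectation of this logarithm is at least the mutual information between $f$ and $i$. Therefore
$$\mathbb E_pc_f\ge\sum_iP(i)\Psi\big(P(\cdot\mid i)\big)+A\,\mathrm{Ent}(p)\ge H(p)-\delta'.$$
By the minimax theorem, any finite set of the constraints $f(x)\le c_f+\delta'$ has a solution in $S$. By compactness, all of them have a common solution. ∎

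## B. Proofs of Lemmas 2 and 3

We use the following standard fact. If $e^{-f/A}$ is concave for every loss, then the exponentially weighted average with temperature $A$ and prior $\pi$ has regret at most $A\ln(1/\pi_i)$ to expert $i$.

*Proof of Lemma 2.* The regret is the sum of the regrets in the separate coordinates. Note that $\sigma^2T=s$ and $\rho T=\Lambda s$.

**The coordinate $x$.** Probes have slope at most $2A\sigma$ in absolute value. Pins have slope at most $2A/M$ and are $(A/M)$-strongly convex.

In the closure of a cell of width $w$, run projected gradient descent with step $1/(W_0+k_tA/M)$, where $k_t$ counts the pins through round $t$. The usual telescoping argument (Bartlett et al., 2007) bounds its regret within the cell by
$$\frac{W_0w^2}2+\sum_t\frac{g_t^2}{2(W_0+k_tA/M)}\le\frac{W_0w^2}2+\frac{2A^2s}{W_0}+E(T),$$
where $g_t$ is the subgradient. With $W_0=2A\sqrt s/w$, this is at most $2A\min\{1,\sqrt s\}+E(T)$.

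The $x$-part of every loss has $e^{-f/A}$ concave. For probes it is linear, and for pins this follows from $1/M\ge(2/M)^2$. Aggregate the cells, spreading half of the prior over all cells and half over those that meet $U$. This costs at most $A\ln(2\lceil\sqrt s\rceil)$. It costs at most $A\ln(2N(s))$ if some best $x$ lies in $U$, and nothing if $s\le1$.

**The coordinates $z$.** Suppose there are $n$ pins, of which $n_u$ equal $(u,1)$. Playing $z=0$ has regret at most $B\rho n\le B\Lambda s$. This proves (a).

Call $u$ *active* if $n-n_u<2\rho n_u$. At most one $u$ is active. If $u$ is inactive, then $z_u=0$ is optimal, because $\ln(1+r)\le r$. If $u$ is active, the total loss in $z_u$ has second derivative at most $B(\rho^2n_u+n-n_u)\le3B\rho T$. So, with $L=\lceil\sqrt{\rho T}\rceil$, some point of the grid $\{0,1/L,\dots,1\}$ is within $B$ of optimal.

For (c), run exponential weights at temperature $B$ on this grid in every coordinate. Put prior mass $1-1/|U|$ at zero and spread the rest uniformly. The inactive coordinates cost at most $2B$ in total. The active one costs at most $B\ln(|U|L)+B$.

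For (b), play $z=0$ until $n_0=\lceil1/\rho\rceil$ pins have appeared. Let $\hat u$ maximize the number of occurrences of $(\hat u,1)$ among them. From then on, run exponential weights in coordinate $\hat u$ only, with prior mass $\frac12$ at zero and the rest uniform.

If $n\ge n_0$, any $u\ne\hat u$ has $n-n_u\ge n_0/2\ge2\rho T$ and so is inactive. Here we used $T\le M^{10}$ and $\rho\le M^{-7}/4$. There are two cases.

* If $n<n_0$ or $\hat u$ is inactive, the regret in $z$ is at most $B$. This gives the first term of the maximum.
* Otherwise the regret in $z$ is at most $B\ln(2L)+3B$, since a grid point gains at most $2B$ during the first $n_0$ pins. Moreover, $x=\hat u$ is optimal. Indeed, the slope of the total loss in either direction away from $\hat u$ is at least
$$\frac AM\big(n_{\hat u}-2(n-n_{\hat u})\big)-2A\sigma T\ge\frac{An}{2M}-2AM^6\ge0,$$
because $n\ge1/\rho\ge4M^7$. This gives the second term. ∎

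*Proof of Lemma 3.* Put $\ell_i=64s_iM^8$. The adversary plays $\ell_j$ probes followed by $\ell_j$ pins, for a suitable $j$.

Let $P_u$ be the law of independent signs with $P_u(y)=(1+y\sigma u)/2$. The algorithm defines a law $Q$ on sign sequences by $Q(y_t\mid y_{1:t-1})=(1+y_t\sigma x_t)/2$. On a sequence of probes, its loss exceeds that of $x=u$ by $A\ln(P_u/Q)$.

Let $X_i=(\sigma\ell_i)^{-1}\sum_{t\le\ell_i}y_t$. Under $P_u$ it has mean $u$ and variance at most $64^{-i-1}$. For $u\in U_j$, let $\mathcal E_u$ be the event that $|X_i-u|<8^{-i}/2$ for both $i=K$ and $i=j$. These events are disjoint, since $X_K$ determines the cluster and $X_j$ the point within it. By Chebyshev's inequality, $P_u(\mathcal E_u)\ge\frac12$.

Since $\sum_j\sum_{u\in U_j}1/(KN_j)=1$, there are $j$ and $u\in U_j$ with $Q(\mathcal E_u)\le1/(KN_j)$. So on some sequence of $\ell_j$ probes, the learner loses at least $A\ln(KN_j/2)$ more than $x=u$. The adversary plays this sequence.

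It continues with $\ell_j$ pins of the form $(u,b)$. In every coordinate other than $z_u$, the learner's loss is now nonnegative, while $x=u$ and $z_{u'}=0$ lose nothing.

Put $q=2\rho/(1+2\rho)$. Up to a term independent of $z_u$, the loss in $z_u$ is $B$ times the logarithmic loss of the forecast $\Pr[b=0]=q(1-z_u/2)$. Take $L=\lfloor\sqrt{\ell_jq}/8\rfloor\ge1$, and consider the $L+1$ coins given by $z_u\in\{0,1/L,\dots,1\}$.

Their expected numbers of zeros are at least $4\sqrt{\ell_jq}$ apart, and the variances are at most $\ell_jq$. So they give probability at least $\frac34$ to $L+1$ disjoint events, one each. The learner's forecasts give probability at most $1/(L+1)$ to one of these events. As before, some sequence of pins adds regret at least
$$B\ln\frac{3(L+1)}4\ge\frac B2\ln(\Lambda s_j)-CB.\qquad∎$$

## C. Proofs of Theorems 2 and 3

Since $U\subset[0,2^{-K})$, we have $N(s)=1$ for $s\le4^K$. Cluster $j$ has $N_j$ points and length less than $N_j8^{-j}$. Hence, for $s\ge1$,
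$$N(s)\le2K+2\sum_jN_j\min\{1,\sqrt{s/s_j}\}.\tag{8}$$

*Proof of Theorem 2.* Let $\alpha$ be small, and choose
$$A=2e\alpha,\qquad B=2\alpha,\qquad\Lambda=e^{1/\alpha},\qquad K=\Big\lfloor\frac1{\alpha\ln(1/\alpha)}\Big\rfloor.$$
Then $\frac A2\ln s\le s^\alpha$ and $\frac B2\ln(\Lambda s)=1+\alpha\ln s\le s^\alpha$. Define $g(s)\ge1$ by
$$A\ln g(s)+\frac B2\ln(\Lambda s)=s^\alpha,\tag{9}$$
and let $N_j=\lceil g(s_j)\rceil$.

We have $g(1)=1$ and $d\ln g/d\ln s=(s^\alpha-1)/(2e)$. Since $\alpha K\to0$, this derivative is at most $\frac17$ on $[1,s_{2K}]$, so $N_j\le2^j$ as required. On $[s_K,\infty)$ it is at least $\alpha K/2$.

Let $s\ge4^K$. Then $\ln g(s)\ge(\alpha K\ln4)^2/(4e\alpha)\ge\ln K$. The two derivative bounds make the sum in (8) geometric on each side of $s$. The terms with $s_j>s$ total at most $Cg(s)$, and the others total at most $Cg(s)/(\alpha K)$. Therefore, for all $s>0$,
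$$N(s)\le Cg(s)\ln(1/\alpha).\tag{10}$$

Now let $M$ be large in terms of $\alpha$. Since $\ln(eT)\le T^\alpha/\alpha$, we have $E(T)\le4eM^{8\alpha-1}s^\alpha\le s^\alpha/2$. We bound $V$ in three ranges.

* If $s\le1/\Lambda$, then $\sqrt{\Lambda s}\le(\Lambda s)^\alpha=es^\alpha$, and Lemma 2(a) gives $V(T)\le s^\alpha$.
* If $1/\Lambda\le s\le M^2$, then $s^\alpha\ge1/e$. Lemma 2(b), (9) and (10) give $V(T)\le(1+C\alpha\ln\ln\frac1\alpha)s^\alpha$.
* If $s\ge M^2$, then Lemma 2(c) gives $V(T)\le s^\alpha$ for large $M$, because $\Lambda$ and $U$ do not depend on $M$.

On the other hand, Lemma 3 and (9) give $\mathrm{Reg}_{T_j}\ge s_j^\alpha+A\ln K-CA$ for some $j$. At that horizon, $s^\alpha=(1+O(\alpha))s_j^\alpha$ and $s_j^\alpha=1+o(1)$. Also $\ln K=(1-o(1))\ln\frac1\alpha$.

Multiply all losses by $M^{8\alpha}/(1+C\alpha\ln\ln\frac1\alpha)$. The resulting game has $V(T)\le T^\alpha$ for all $T$. Every algorithm for it obeys the claimed lower bound at some $T\ge M^8$.

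It remains to obtain infinitely many such horizons. For fixed $T$, the rescaled value tends to zero as $M\to\infty$, by Lemma 2(a). For fixed $M$ it is $O(\ln T)$, by Lemma 2(c). So we can choose $M_1<M_2<\cdots$, with corresponding values $V_i$, such that the sets $\{T:V_i(T)>\alpha2^{-i}T^\alpha\}$ are finite and disjoint.

Form the product of these games, with each loss acting on its own factor. By Lemma 1, its value is at most $\sum_iV_i(T)\le(1+\alpha)T^\alpha$. It contains every factor as a subgame. Dividing its losses by $1+\alpha$ completes the proof. ∎

*Proof of Theorem 3.* Let $K$ be large, and choose
$$A=1,\qquad B=\frac1{\ln K},\qquad\Lambda=K^{10K},\qquad M=4\Lambda,\qquad N_j=2^j.$$
At horizon $T_j$ we have $s=128s_j\le M^2$, and (8) gives $N(s)\le CN_j$. Also $\frac12\ln(1+s)\le5K=\frac B2\ln\Lambda$. So Lemma 2(b) gives
$$V(T_j)\le\ln N_j+\frac B2\ln(\Lambda s_j)+C.$$
By Lemma 3, every algorithm has $\mathrm{Reg}_{T_j}\ge V(T_j)+\ln K-C$ for some $j$. Since $M^8\le T_j\le M^{10}$, we have $\ln K=(1-o(1))\ln\ln T_j$ as $K\to\infty$.

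Finally, $V(T)\le(\frac12+o(1))\ln(eT)$ uniformly in $T$. For $T\le M^6$ this follows from Lemma 2(a). For $T>M^6$ it follows from Lemma 2(c), because $B\to0$ and $\ln|U|=O(K)=o(\ln M)$. Multiplying the losses by $2-o(1)$ proves the theorem. ∎

## D. Proof of Theorem 6

By Corollary 1, $V(T)\to\infty$. Let $D$ exceed the supremum in the statement. For every $\alpha$, the hypothesis of Theorem 4 holds with $v$ equal to $V$ plus a large constant. So for every $j\ge1$ there are an algorithm $\mathcal B_j$ and a constant $c_j\ge0$ with $\mathrm{Reg}_T\le(1+1/j)V(T)+c_j$ for all $T$.

We build algorithms $\mathcal G_j$ and times $n_1<n_2<\cdots$ such that $\mathcal G_j$ has $\mathrm{Reg}_T\le(1+2/j)V(T)$ for $T\ge n_j$. Start with $\mathcal G_1=\mathcal B_1$. Given $\mathcal G_j$, choose $n_j\le t_1<\dots<t_j$ with
$$V(t_1)\ge jc_{j+1},\qquad V(t_{i+1})\ge2V(t_i).$$
Let $\mathcal G_{j+1}$ play the average of $j$ algorithms, the $i$th of which follows $\mathcal G_j$ through round $t_i$ and then starts $\mathcal B_{j+1}$.

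For $T\ge n_j$, the $i$th algorithm has regret at most $(1+2/j)V(T)+3V(t_i)\mathbf 1\{t_i<T\}$. The values $V(t_i)$ with $t_i<T$ sum to at most $2V(T)$. By convexity, $\mathcal G_{j+1}$ has regret at most $(1+8/j)V(T)$ for all $T\ge n_j$. As $T\to\infty$, its regret is at most $(1+\frac1{j+1})V(T)+O(1)$, so a suitable $n_{j+1}$ exists.

Since $\mathcal G_{j+1}$ agrees with $\mathcal G_j$ through round $n_j$, these algorithms have a limit. For $n_j\le T\le n_{j+1}$, the regret of the limit is at most $(1+8/j)V(T)$. ∎
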